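# The Best Rate of Kernel-Weighted Wavelet Estimation in Periodic Additive Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive regression function can be estimated from a random design by empirical wavelet coefficients in which each observation is divided by a kernel estimate of the design density. Schnaidt Grez and Vidakovic gave a risk bound for this method that deteriorates with the number $p$ of predictors.

In this paper we determine how far that bound can be improved by choosing the kernel and the resolution level. We assume $p\ge3$, periodic components of Sobolev smoothness $s>1/2$, and a periodic design density of Hölder smoothness $\beta\ge2$ that is bounded away from zero. The reciprocal of the density estimate is regularized near zero. The kernel is non-random and satisfies mild consistency and tail conditions, but it may be signed, asymmetric and of a different shape for each $n$. The smallest attainable worst-case squared $\mathbb L_2$ risk is then of exact order
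$$n^{-\frac{2s}{2s+1}}+n^{-\frac{4\beta}{2\beta+p-2}}.$$

The lower bound rests on a capacity inequality for the Fourier coefficients of the kernel. It is attained by a kernel whose spectrum is a hyperbolic cross. In this setting the method can therefore reach the univariate rate if and only if $p\le 2+2\beta(1+1/s)$. For $s=\beta=2$, eight predictors are possible and nine are not.

**Keywords:** wavelets, additive regression, inverse density weighting, lower bounds, curse of dimensionality

## 1. Introduction

Additive models describe a response as a sum of unknown univariate functions of $p$ predictors. Their main theoretical attraction, due to Stone [2], is that components of smoothness $s$ can be estimated with squared error $n^{-2s/(2s+1)}$ for every fixed $p$. Least squares attains this rate, but requires solving a linear system determined by the design.

Schnaidt Grez and Vidakovic [1] study an explicit alternative. They weight the observations by the reciprocal of a kernel density estimate and compute wavelet coefficients as weighted averages. For a design density of smoothness $\beta\ge 2$, their Proposition 7 states the risk bound
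$$n^{-\frac{2\beta}{2\beta+p}\cdot\frac{s}{s+2}},\tag{1}$$
where $s$ is their $N+1$. This is slower than the univariate rate in every dimension. It leaves open how much of the loss comes from the analysis, how much from the tuning, and how much from the method.

We settle this for periodic models with $p\ge3$, $s>1/2$ and $\beta\ge2$. Over all kernels satisfying conditions (K1)–(K3) below, and all resolution levels, the best rate is
$$\tau_n=n^{-\frac{2s}{2s+1}}+n^{-\frac{4\beta}{2\beta+p-2}}.\tag{2}$$
The second term is a limit of the method and not of the statistical model. It involves $2\beta$ and $p-2$ where density estimation would suggest $\beta$ and $p$.

The closest earlier work falls into four groups.

(i) **Density-weighted series and marginal integration.** Series estimators that divide by an estimated design density appear in Efromovich (1999) [3] and Pensky and Vidakovic (2001) [4]. Kim, Linton and Hengartner (1999) [5] and Hengartner and Sperlich (2005) [6] use related weights in marginal integration. They give sufficient conditions for pointwise univariate rates.

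(ii) **Inverse density weighted averages.** Delyon and Portier (2016) [7] analyze a single weighted average. For a kernel of order $\beta$ and bandwidth $\delta$, their error bound contains the terms $\delta^\beta+(n\delta^p)^{-1}$, which can be made $o(n^{-1/2})$ when $\beta>p$. A correction based on a local variance estimate lowers this to $\beta>3p/4$. Our kernel gives the univariate rate for the whole regression function once $\beta\ge\max(2,p/2-1)$. Holzmann and Meister (2024) [8] avoid density estimation by polynomial fits on Voronoi cells.

(iii) **Bias reduction for plug-in estimators.** Our construction borrows three ideas. The first is to cancel a bias with the diagonal term of a kernel sum, as in Jones and Sheather (1991) [9]; see Cattaneo, Crump and Jansson (2013) [10] for the bias caused by nonlinearity. The second is to make the smoothing bias a product of two approximation errors, as in Newey, Hsieh and Robins (2004) [11]. The third is hyperbolic truncation, which is classical in approximation theory [12] and is used for functional estimation by Robins et al. (2008) [13].

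(iv) **Methods without a density estimate.** Least squares [2, 14] has no term like the second one in (2). Neither do balancing weights in the spirit of Hirshberg and Wager (2021) [15], as we recall in Section 2.4.

We know of no earlier lower bound for such weights that holds for kernels of arbitrary shape.

### 1.1. About Periodic Wavelets and Notation

We identify $[0,1]^p$ with the torus and represent differences of points in $[-\frac12,\frac12)^p$. We write $\|\cdot\|$ for the $\mathbb L_2$ norm under Lebesgue measure, and $e_\xi(x)=e^{2\pi i\xi\cdot x}$.

Fix a bounded, compactly supported orthonormal scaling function $\phi$ whose wavelet has more than $s$ vanishing moments. Let $P_J$ be the projection onto $V_J=\operatorname{span}\{\phi^{per}_{Jk}:0\le k<2^J\}$. We use the standard facts [16]
$$\sum_k\phi^{per}_{Jk}=2^{J/2},\qquad \sum_k(\phi^{per}_{Jk})^2\le C2^J,\qquad \|g-P_Jg\|\le C2^{-Js}\|g\|_{H^s},\tag{3}$$
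where $\|g\|_{H^s}^2=\sum_{k\in\mathbb Z}|k|^{2s}|\langle g,e_k\rangle|^2$.

Let $\Pi_J$ be the projection onto the space of sums $\sum_l g_l(x_l)$ with $g_l\in V_J$. The reproducing kernel of this space is
$$\Phi(x)(y)=1+\sum_{l=1}^p\sum_k\big(\phi^{per}_{Jk}(x_l)-2^{-J/2}\big)\phi^{per}_{Jk}(y_l).$$
It satisfies $\|\Phi(x)\|^2\le C2^J$ and $\int\|\Phi(x)\|^2dx=1+p(2^J-1)\ge2^J$.

## 2. Limits of Wavelet-based Estimation with Kernel Weights

### 2.1. Problem statement and definition of the Estimator

We observe $Y_i=f(X_i)+\sigma\epsilon_i$ for $i=1,\dots,n$, with $\sigma>0$. The $X_i$ are iid with density $h$. The errors are iid and independent of the design, with mean zero and variance one. Throughout, $p\ge3$, $s>1/2$ and $\beta\ge2$.

**(A1)** $f\in\mathcal F$, that is, $f(x)=\beta_0+\sum_lf_l(x_l)$ with $|\beta_0|\le1$, $\int f_l=0$ and $\|f_l\|_{H^s}\le1$. The components are uniformly bounded because $s>1/2$.

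**(A2)** $h\in\mathcal H$, that is, $h$ is a density on the torus with $\epsilon_h\le h\le M$ and $\|h\|_{C^\beta}\le L$. Here $0<\epsilon_h<1<\min(M,L)$. For integer $\beta$, the norm controls the Lipschitz constants of the derivatives of order $\beta-1$.

Fix a smooth function $w$ on $\mathbb R$, bounded together with each of its derivatives, such that $w(z)=1/z$ for $z\ge\epsilon_h/2$. For a real Borel function $K=K_n$ on the torus and a level $J=J_n$, define
$$\hat h_n(x)=\frac1n\sum_{j=1}^nK(x-X_j),\qquad \hat f_J=\frac1n\sum_{i=1}^nY_i\,w\big(\hat h_n(X_i)\big)\,\Phi(X_i).\tag{4}$$
With $1/z$ in place of $w(z)$, this is the estimator of [1], with the bandwidth absorbed into $K$. Proposition 6 treats the plain reciprocal. We study
$$\mathcal R_n(K,J)=\sup_{f\in\mathcal F,\,h\in\mathcal H}\mathbb E\|\hat f_J-f\|^2.$$

Let $\ell(\xi)=\int Ke_{-\xi}$. A non-random sequence of kernels is **admissible** if, for some constant $C_0$:

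**(K1)** $|\ell|\le C_0$, and $\ell(\xi)\to1$ for each fixed $\xi\in\mathbb Z^p$.

**(K2)** $v_n:=n^{-1}\big(\sup|K|+\int K^2\big)\to0$.

**(K3)** $|K(y)|\le C_0$ whenever $\max_l|y_l|\ge1/4$.

Constants $c,C>0$ depend only on the model parameters, $\phi$, $w$ and $C_0$. Inequalities are asserted for large $n$, with a threshold that may depend on the sequence considered.

#### Remarks

(i) Suppose $\int\kappa=1$ and $|\kappa(u)|\le C(1+|u|)^{-p-1}$. The periodization of $\delta^{-p}\kappa(\cdot/\delta)$ is admissible under the usual consistency conditions $\delta\to0$ and $n\delta^p\to\infty$. This includes box, Gaussian and higher-order kernels.

(ii) The value $K(0)$ is free, subject to (K2). Taking $K(0)=0$ gives leave-one-out weights.

(iii) Periodicity removes the boundary bias of $\hat h_n$, which the bias calculation in [1] also leaves out. We do not require $K>0$. In [1] that requirement conflicts with the vanishing moment condition (Ak2).

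### 2.2. Asymptotic Properties of the Weights

The mean weight at $x$ is
$$W_h(x)=\mathbb E\,w\Big(\frac{K(0)}n+\frac1n\sum_{j=2}^nK(x-X_j)\Big),\qquad\text{so that}\qquad \mathbb E\hat f_J=\Pi_J(fhW_h).\tag{5}$$
It is a polynomial in $h$. We write $D^kW_h$ for its directional derivatives.

#### Proposition 1

*Let $K$ be admissible and fix $k\ge0$. Uniformly over $x$, over $h\in\mathcal H$, and over functions $u_i$ with $\int u_i=0$ and $\|u_i\|_\infty+\|K*u_i\|_\infty\le C$,*
$$D^kW_h[u_1,\dots,u_k](x)=w^{(k)}\big(K*h(x)\big)\prod_{i=1}^k(K*u_i)(x)+O(\sqrt{v_n}).$$

See Appendix A for the proof.

The quantity that decides the rate is the **energy** of the kernel,
$$\mathcal E(K)=\int K(y)^2|y|^2\,dy.$$
Write $\varrho=\mathcal R_n(K,J)^{1/2}$. The next two results show that a small risk requires the energy to be both small and large.

#### Proposition 2

*For every admissible $K$ and every sequence $J$,*
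$$\varrho\ge2^{-Js},\qquad \varrho^2\ge c\,2^J/n,\qquad \mathcal E(K)\le Cn\varrho.$$

See Appendix B for the proof.

#### Proposition 3

*For every admissible $K$ and every sequence $J$, along any subsequence on which $\varrho\to0$,*
$$\mathcal E(K)\ge c\,\varrho^{-(p-2)/(2\beta)}.$$

See Appendix C for the proof.

#### Remarks

(i) The reason for Proposition 2 is that the reciprocal turns the variance of $\hat h_n$ into bias. That variance depends on the curvature of $h$ through $\mathcal E(K)/n$. The ordinary smoothing bias cannot cancel this term, because the two involve different powers of $h$.

(ii) The energy is comparable to the discrete Dirichlet energy of $\ell$. For a symmetric kernel, the proof of Proposition 3 forces $\ell\ge1/2$ on a box of side $R\asymp\varrho^{-1/(2\beta)}$. The capacity of such a box is of order $R^{p-2}$, which is the source of $p-2$ in (2). For an asymmetric kernel, $\ell$ could instead travel from $1$ to $0$ around the circle $|1-2\ell|=1$. A parity argument shows that this costs as much energy.

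### 2.3. $\mathbb L_2$ Risk Analysis over All Admissible Kernels

#### Proposition 4 (lower bound)

*Assume (A1) and (A2). For every admissible sequence $K_n$ and every non-random sequence $J_n$,*
$$\liminf_{n\to\infty}\ \mathcal R_n(K_n,J_n)/\tau_n\ \ge\ c.$$

*Proof.* Pass to a subsequence that realizes the lower limit. We may assume $\varrho\to0$ along it. The first two bounds of Proposition 2 give $\varrho^2\ge cn^{-2s/(2s+1)}$. The third bound and Proposition 3 give $\varrho^{-(p-2)/(2\beta)}\le Cn\varrho$, that is, $\varrho^2\ge cn^{-4\beta/(2\beta+p-2)}$. ∎

We now construct a kernel that attains this bound. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define the Fourier multipliers
$$S_r(\xi)=\prod_{l=1}^p\chi(\xi_l/r),\qquad Q_r(\xi)=\sum_{\substack{I\subset\{1,\dots,p\}\\|I|\le2}}\ \prod_{l\in I}\big(1-\chi(\xi_l/r)\big)\prod_{l\notin I}\chi(\xi_l/r).$$
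Both take values in $[0,1]$, and $Q_r(\xi)=1$ when at most two coordinates of $\xi$ exceed $r$ in modulus. Set
$$R=\tau_n^{-1/(4\beta)},\quad \alpha=\max\big(\tfrac34,1-\tfrac1s\big),\quad R_j=2^jR,\quad r_j=2^{-\alpha j-1}R,\quad j_*=\lceil\log_2R\rceil,$$
and
$$\ell=S_R+\sum_{j=1}^{j_*}\big(S_{R_j}-S_{R_{j-1}}\big)Q_{r_j}.\tag{6}$$
Let $K^\star(y)=\sum_\xi\ell(\xi)e_\xi(y)$ for $y\ne0$, and let $K^\star(0)=\sum_\xi\ell(\xi)^2$. The value at the origin only sets the contribution of an observation to its own density estimate.

#### Proposition 5 (attainment)

*Assume (A1) and (A2). The sequence $K^\star$ is admissible. If $2^J\asymp n^{1/(2s+1)}$, then $\mathcal R_n(K^\star,J)=O(\tau_n)$.*

See Appendix D for the proof.

By Propositions 4 and 5, some admissible kernel gives the univariate rate if and only if
$$p\le2+2\beta\Big(1+\frac1s\Big).\tag{7}$$

The next result shows that the conclusion does not come from the smooth regularization of the reciprocal.

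#### Proposition 6 (plain and thresholded reciprocals)

*In (4), replace $w$ by any Borel function $\tilde w$ with $\tilde w(z)=1/z$ for $z\ge\epsilon_h/2$. Proposition 4 remains true for admissible kernels with $v_n\log n\to0$. Proposition 5 remains true if $\tilde w$ is bounded.*

See Appendix E for the proof.

Raising the order of an ordinary kernel cannot in general replace the shape of (6).

#### Proposition 7 (a single bandwidth)

*Let $s\le\beta$ and $K=\delta^{-p}\kappa(\cdot/\delta)$. Suppose that $\kappa$ is fixed, bounded and compactly supported with integral one, and that $\delta\to0$ and $n\delta^p\to\infty$. Then for every sequence $J$,*
$$\mathcal R_n(K,J)\ge c_\kappa\, n^{-2\beta/(\beta+p-2)}.$$

See Appendix F for the proof.

### 2.4. Illustration and considerations

The table gives the exponent $\gamma$ in the rate $n^{-\gamma}$ for $s=\beta=2$. The univariate exponent is $4/5$.

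| | $p=6$ | $p=8$ | $p=9$ | $p=14$ |
|---|---|---|---|---|
| Bound (1) stated in [1] | 1/5 | 1/6 | 2/13 | 1/9 |
| Single bandwidth, any order (at most) | 2/3 | 1/2 | 4/9 | 2/7 |
| Best admissible kernel (exact) | 4/5 | 4/5 | 8/11 | 1/2 |

#### Remarks and comments

(i) The simulations in [1] use six predictors. In that dimension, with $s=\beta=2$, no kernel covered by Proposition 7 reaches the univariate rate, while $K^\star$ does.

(ii) The obstruction disappears if the weights need not come from a kernel density estimate. This is a short application of the balancing idea [15]. Let $g_a$ be the real trigonometric basis of the additive functions, with frequencies $k_a$. Choose weights $\omega\in[1/M,1/\epsilon_h]^n$ to minimize
$$\Delta(\omega)=\sum_a\max(1,k_a)^{-2s}\Big\|\frac1n\sum_i\omega_ig_a(X_i)\Phi(X_i)-\Pi_Jg_a\Big\|^2.$$
The feasible choice $\omega_i=1/h(X_i)$ gives $\mathbb E\min\Delta\le C2^J/n$. By Cauchy–Schwarz, the squared conditional bias relative to $\Pi_Jf$ is at most $(p+1)\Delta(\omega)$. The risk is therefore $O(2^{-2Js}+2^J/n)$ for every $p$.

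### 2.5. Conclusions and Discussion

In the periodic model, the estimator of [1] can do much better than (1). With the kernel $K^\star$ it has the univariate rate up to the dimension (7). Beyond that dimension every admissible kernel loses a power of $n$, and (2) gives the exact loss.

Our results concern convolution kernels and non-random tuning, and the optimal tuning uses $s$ and $\beta$. They do not cover boundary corrections on the cube, kernels selected from the data, or weights that use a second local statistic as in [7]. The proof of Proposition 4 works for every $\beta>0$, but we prove attainment only for $\beta\ge2$, the range assumed in [1].

## Appendix A. Proof of Proposition 1

Fix $x$ and define
$$H_k=\frac{K(0)}n+\frac1n\sum_{j=k+2}^nK(x-X_j),\qquad (\mathcal A_i\varphi)(z)=n\int u_i(y)\,\varphi\Big(z+\frac{K(x-y)}n\Big)dy.$$
Differentiating the product density in (5) gives
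$$D^kW_h[u_1,\dots,u_k](x)=\frac{(n-1)\cdots(n-k)}{n^k}\,\mathbb E(\mathcal A_1\cdots\mathcal A_kw)(H_k).\tag{A.1}$$
Since $\int u_i=0$, Taylor's formula yields, for every $r\ge0$,
$$\big\|(\mathcal A_i\varphi)^{(r)}-(K*u_i)(x)\,\varphi^{(r+1)}\big\|_\infty\le Cv_n\|\varphi^{(r+2)}\|_\infty.$$
By induction, $\mathcal A_1\cdots\mathcal A_kw=w^{(k)}\prod_i(K*u_i)(x)+O(v_n)$ uniformly on $\mathbb R$.

Next, $|\mathbb EH_k-K*h(x)|\le(k+2)v_n$ and $\operatorname{Var}H_k\le Mv_n$. Hence
$$\mathbb E|H_k-K*h(x)|=O(\sqrt{v_n}).\tag{A.2}$$
Finally, $1/n=O(v_n)$ because $\ell(0)\to1$. Inserting these bounds in (A.1) proves the claim. ∎

We also record a concentration bound. Given $X_i$, the difference $\hat h_n(X_i)-K*h(X_i)$ equals $O(v_n)$ plus a sum of independent centered terms. These terms are bounded by $2v_n$ and have total variance at most $Mv_n$. Bernstein's inequality gives
$$\mathbb P\Big(\max_i|\hat h_n(X_i)-K*h(X_i)|>t\Big)\le2n\,e^{-ct^2/v_n},\qquad Cv_n\le t\le1.\tag{A.3}$$

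## Appendix B. Proof of Proposition 2

### The resolution level

The real mean-zero trigonometric polynomials in $x_1$ of degree at most $2^J$ form a space of dimension $2^{J+1}$. It therefore contains some $g\perp V_J$ with $\|g\|_{H^s}=1$. Then $g\in\mathcal F$, $\Pi_Jg=0$ and $\|g\|\ge2^{-Js}$. This gives $\varrho\ge2^{-Js}$.

For $h\equiv1$, the function $W_1$ is constant, and it tends to $1$ by Proposition 1. By Jensen's inequality, the errors $\epsilon_i$ alone contribute to the risk
$$\frac{\sigma^2}n\,\mathbb E\big[w(\hat h_n(X_1))^2\|\Phi(X_1)\|^2\big]\ge\frac{\sigma^2}nW_1^2\,2^J.$$
This proves the second bound. In particular, $\varrho\ge cn^{-1/2}$.

### From the risk to the mean weight

Fix a coordinate $l$. Let $U$ be the span of $\cos2\pi kx_l$ and $\sin2\pi kx_l$ for $k=1,2$, with the $\mathbb L_2$ norm. Let $U_a$ be its ball of radius $a$. Fix $a>0$ so small that $1+u\in\mathcal H$ for all $u\in U_{2a}$. Put
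$$F(u)=W_{1+u}(0),\qquad \Gamma(u)=F(u)-\frac1{1+u(0)}.$$

For $h=1+u$ we have $W_h(x)=F(u(\cdot+x))$, which depends on $x_l$ only. By Proposition 1, the derivatives of $F$ of each fixed order are bounded on $U_{2a}$, uniformly in $n$. Thus $\|hW_h\|_{H^s}\le C$.

Taking $f\equiv1$ in (5) gives $\|\Pi_J(hW_h)-1\|\le\varrho$. By (3) and $2^{-Js}\le\varrho$, we get $\|hW_h-1\|\le C\varrho$. Since $h\ge\epsilon_h$,
$$\int\Gamma\big(u(\cdot+x)\big)^2dx\le C\varrho^2.$$
Translations act on $U$ as rotations, so they preserve $U_{2a}$ and its Lebesgue measure. Integrating over $u$ gives
$$\int_{U_{2a}}\Gamma(u)^2\,du\le C\varrho^2.\tag{B.1}$$

### Separating the two sources of bias

Let
$$d(y)=a(\cos2\pi y_l-\cos4\pi y_l)=2a\sin(3\pi y_l)\sin(\pi y_l).$$
Then $d\in U_a$, $d$ is even, $d(0)=0$, and $d(y)\ge cy_l^2$ for $|y_l|\le1/4$. Define
$$A=\int Kd,\qquad B=\frac1n\int K^2d.$$
By (K3),
$$\frac1n\int K^2|d|+\frac1n\int K^2y_l^2\le C\Big(|B|+\frac1n\Big).\tag{B.2}$$

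Fix $u\in U_a$ and put $\theta=1+u(0)$. Since $d(0)=0$, we have $\Gamma(u+d)-\Gamma(u)=F(u+d)-F(u)$. By (A.1) at $x=0$, this equals
$$(n-1)\int_0^1\!\!\int d(y)\,\mathbb E_t\,w\Big(H_1+\frac{K(y)}n\Big)dy\,dt,$$
where $\mathbb E_t$ refers to the density $1+u+td$. Taylor's formula and (B.2) give
$$n\int d(y)\,w\Big(H_1+\frac{K(y)}n\Big)dy=w'(H_1)A+\tfrac12w''(H_1)B+O\big(v_n(|B|+n^{-1})\big).$$
By (A.2) and (K1), $\mathbb E_t|H_1-\theta|\to0$ uniformly in $u$ and $t$. Therefore, uniformly on $U_a$,
$$\Gamma(u+d)-\Gamma(u)=-\frac A{\theta^2}+\frac B{\theta^3}+o(|A|+|B|)+O(n^{-1}).$$

By (B.1), the left side has norm at most $C\varrho$ in $\mathbb L_2(U_a)$. The functions $\theta^{-2}$ and $\theta^{-3}$ are linearly independent in that space and do not depend on $n$. Hence
$$|A|+|B|\le C(\varrho+n^{-1})\le C\varrho.$$
Now (B.2) gives $\int K^2y_l^2\le Cn\varrho$. Summing over $l$ completes the proof. ∎

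## Appendix C. Proof of Proposition 3

Let $R=\lfloor c_1\varrho^{-1/(2\beta)}\rfloor$, with $c_1>0$ to be chosen. Then $R\to\infty$. Let $\Lambda=\{\xi\in\mathbb Z^p:\max_l|\xi_l|\le R\}$, and write $\xi\sim\xi'$ for nearest neighbours in $\Lambda$. Put $z(\xi)=1-2\ell(\xi)$.

### A constraint on neighbouring frequencies

Let $g$ be $\cos2\pi x_l$ or $\sin2\pi x_l$, so that $g\in\mathcal F$. By (5), $T_g(h):=\int ghW_h$ is the bias of $\int\hat f_J$ when $f=g$. Thus $|T_g(h)|\le\varrho$ on $\mathcal H$.

Let $u,u'$ be sines or cosines with nonzero frequencies in $\Lambda$. Take $a=c_2R^{-\beta}$, with $c_2$ small and independent of $c_1$, so that $1+tu+t'u'\in\mathcal H$ for $t,t'\in[0,a]$. For these densities $K*h\to1$ uniformly, by (K1). Since $w'(1)=-1$ and $w''(1)=2$, Proposition 1 gives
$$\partial_t\partial_{t'}T_g(1+tu+t'u')=\mathcal B(g,u,u')+o(1),$$
uniformly in $t,t',u,u'$, where
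$$\mathcal B(g,u,u')=\int g\,\big[2(K*u)(K*u')-u\,(K*u')-u'\,(K*u)\big].$$
Integrating over $[0,a]^2$ gives
$$|\mathcal B(g,u,u')|\le\frac{4\varrho}{a^2}+o(1)\le\frac{4c_1^{2\beta}}{c_2^2}+o(1)\le\frac1{32},$$
once $c_1$ is small enough. By trilinearity, $|\mathcal B|\le1/4$ for the corresponding complex exponentials.

Since $K$ is real, $\ell(-\xi)=\overline{\ell(\xi)}$. For $\xi\sim\xi'$ we obtain
$$\mathcal B(e_{\xi-\xi'},e_{-\xi},e_{\xi'})=2\overline{\ell(\xi)}\ell(\xi')-\ell(\xi')-\overline{\ell(\xi)}=\tfrac12\big(\overline{z(\xi)}z(\xi')-1\big).$$
Consequently,
$$\big|\overline{z(\xi)}z(\xi')-1\big|\le\tfrac12\qquad\text{for all }\xi\sim\xi'.\tag{C.1}$$
For the finitely many edges at the origin, (C.1) follows directly from (K1).

### An odd phase

By (C.1) and $|z|\le1+2C_0$, we have $|z|\ge c$ on $\Lambda$. Assign to each oriented edge the argument of $\overline{z(\xi)}z(\xi')$, which lies in $[-\pi/6,\pi/6]$. The sum of these arguments around a unit square is a multiple of $2\pi$ of modulus at most $2\pi/3$, so it is zero.

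Unit squares generate all cycles of $\Lambda$, and $z(0)<0$. There is therefore a unique $\vartheta:\Lambda\to\mathbb R$ with these increments such that
$$\vartheta(0)=0,\qquad z=-|z|e^{i\vartheta}.$$
Since $z(-\xi)=\overline{z(\xi)}$, the function $-\vartheta(-\xi)$ has the same properties. Hence $\vartheta$ is odd, and it has mean zero on $\Lambda$.

Along an edge, $|z(\xi')-z(\xi)|\ge|z(\xi)|\sin|\vartheta(\xi')-\vartheta(\xi)|$. Together with Parseval's identity, this gives
$$\sum_{\xi\sim\xi'}|\vartheta(\xi')-\vartheta(\xi)|^2\le C\sum_{\xi\sim\xi'}|\ell(\xi')-\ell(\xi)|^2\le C\sum_{l=1}^p\int K^2|e^{2\pi iy_l}-1|^2\le C\mathcal E(K).$$
The graph Laplacian of $\Lambda$ has spectral gap $2-2\cos\frac{\pi}{2R+1}\ge cR^{-2}$. It follows that
$$\sum_\Lambda\vartheta^2\le CR^2\mathcal E(K).\tag{C.2}$$

### The capacity bound

Split $K$ into its parts on $\{|y|>1/R\}$ and $\{|y|\le1/R\}$. The first part has squared $\mathbb L_2$ norm at most $R^2\mathcal E(K)$. By Cauchy–Schwarz and $p\ge3$, each Fourier coefficient of the second part has squared modulus at most
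$$\mathcal E(K)\int_{|y|\le1/R}|y|^{-2}dy\le CR^{2-p}\mathcal E(K).$$
Since $|\Lambda|\le CR^p$,
$$\sum_\Lambda|\ell|^2\le CR^2\mathcal E(K).\tag{C.3}$$

At each point of $\Lambda$, either $|\vartheta|\ge\pi/2$ or $\operatorname{Re}z\le0$. In the second case $|\ell|\ge1/2$. By (C.2) and (C.3),
$$R^p\le|\Lambda|\le\sum_\Lambda\big(\vartheta^2+4|\ell|^2\big)\le CR^2\mathcal E(K).$$
Thus $\mathcal E(K)\ge cR^{p-2}$, as claimed. ∎

## Appendix D. Proof of Proposition 5

Write $K=K^\star$, and use the same symbol for a multiplier and its operator. The kernel is real and even, and $K(0)=\int K^2$.

### Computations for the kernel

We have $0\le\ell\le1$, and $\ell=1$ when $\max_l|\xi_l|\le R$. So (K1) holds.

By Poisson summation, for $a\ge1$ the univariate kernel with coefficients $\chi(\cdot/a)$ satisfies
$$|k_a(t)|\le C_Na(1+a|t|)^{-N}\quad\text{for every }N.$$
Note that $r_j\ge R^{1-\alpha}/4\to\infty$ for $j\le j_*$. Also, $\chi(\cdot/r_j)\chi(\cdot/b)=\chi(\cdot/r_j)$ for $b\ge R$.

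Expanding the products, the $j$-th term of (6) corresponds to a signed sum of boundedly many kernels $k=\prod_lk_{a_l}(y_l)$. In each of them $r_j\le a_l\le R_j$, and at most two of the $a_l$ exceed $r_j$. With $m_j=R_j^2r_j^{p-2}$, each satisfies
$$\|k\|_1\le C,\qquad \|k\|_\infty+\|k\|^2\le Cm_j,\qquad \mathcal E(k)\le Cm_j/r_j^2.$$
Moreover, $|k(y)|\le C_Nm_jr_j^{-N}$ when $\max_l|y_l|\ge1/4$. The term $S_R$ obeys the same bounds with $j=0$. Taking $N$ large proves (K3). The triangle inequality gives
$$\|K\|_1\le C\log n,\qquad nv_n\le C\Big(\sum_j\sqrt{m_j}\Big)^2,\qquad \mathcal E(K)\le C\Big(\sum_j\sqrt{m_j}/r_j\Big)^2.$$

*Case $p\ge7$.* Here $\alpha(p-4)>2$, so both sums are dominated by their first terms. Thus $nv_n\le CR^p$ and $\mathcal E(K)\le CR^{p-2}$. The definition of $R$ gives $R^{2\beta+p-2}\le n$. Hence $\mathcal E(K)/n\le CR^{-2\beta}$ and $v_n\le CR^{2-2\beta}\le CR^{-\beta}$, where the last step uses $\beta\ge2$.

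*Case $p\le6$.* Here $m_j\le R_j^2r_j^4$, which gives $nv_n\le CR^6$ and $\mathcal E(K)\le CR^{6-2\alpha}\le CR^{4+2/s}$. The definition of $R$ gives $R^4\le R^{2\beta}\le n^{s/(2s+1)}$. Hence $v_n^2$ and $\mathcal E(K)/n$ are both at most $Cn^{-1/2}\le CR^{-2\beta}$.

In both cases (K2) holds, $v_n$ is at most a negative power of $n$, and
$$v_n^2+\frac{\mathcal E(K)}n+\frac1n\le CR^{-2\beta}.\tag{D.1}$$

### Computations for the smoothing bias

Let $\mu=K*h$ and $\Delta_j=S_{R_j}-S_{R_{j-1}}$. From (6),
$$h-\mu=(1-S_{R_{j_*}})h+\sum_{j=1}^{j_*}(1-Q_{r_j})\Delta_jh.\tag{D.2}$$
The operator $S_r$ is convolution with a rescaled Schwartz function of integral one whose moments of positive order vanish. So $\|(1-S_r)g\|_\infty\le Cr^{-\beta}\|g\|_{C^\beta}$. The operators $Q_r$ are uniformly bounded on $\mathbb L_\infty$. Therefore $\|h-\mu\|_\infty\le CR^{-\beta}$, and $\mu\ge3\epsilon_h/4$.

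Let $G\in\mathbb L_2$ depend on at most two coordinates. In every other coordinate, the frequencies of $G\cdot S_{r/2}(1/h)$ are at most $r$ in modulus. This product is therefore annihilated by $1-Q_r$. Since $\|1/h\|_{C^\beta}\le C$,
$$\|(1-Q_r)(G/h)\|\le\|G\cdot(1-S_{r/2})(1/h)\|\le Cr^{-\beta}\|G\|.$$
Pair (D.2) with $G/h$ and use that $Q_r$ is self-adjoint. Since $R_{j_*}\ge R^2$ and $\alpha<1$,
$$\Big|\int G\,\frac{h-\mu}h\Big|\le C\|G\|\Big(R_{j_*}^{-\beta}+\sum_j(r_jR_j)^{-\beta}\Big)\le CR^{-2\beta}\|G\|.$$
The same bound holds for $\int G\,(h/\mu-1)$, because
$$\frac h\mu-1=\frac{h-\mu}h+\frac{(h-\mu)^2}{h\mu}.$$

If $g$ is additive with $\|g\|\le1$ and $f\in\mathcal F$, then $gf$ is a sum of $(p+1)^2$ such functions $G$, each of bounded norm. By duality,
$$\big\|\Pi_J\big(f\,(h/\mu-1)\big)\big\|\le CR^{-2\beta}.\tag{D.3}$$

### Computations for the bias of the reciprocal

Fix $x$, and write the argument of $w$ in (5) as $\mu(x)+\eta$. Then $\eta$ equals $(K(0)-\mu)/n$ plus a sum of independent centered terms, bounded by $2v_n$ and of total variance at most $Mv_n$. Hence
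$$\mathbb E\eta=\frac{K(0)}n+O(n^{-1}),\qquad \mathbb E\eta^2=\frac{K^2*h}n+O(v_n^2+n^{-1}),\qquad |\mathbb E\eta^3|+\mathbb E\eta^4\le Cv_n^2.$$
Taylor's formula with a fourth-order remainder gives
$$W_h-\frac1\mu=\frac{K^2*h-K(0)\mu}{n\mu^3}+O(v_n^2+n^{-1}).$$
Because $K$ is even and $K(0)=\int K^2$, the numerator equals
$$\tfrac12\int K(y)^2\big[h(x+y)+h(x-y)-2h(x)\big]dy+K(0)(h-\mu).$$
The gradient of $h$ is Lipschitz, so this is $O(\mathcal E(K)+nv_nR^{-\beta})$. By (D.1), $\|W_h-1/\mu\|_\infty\le CR^{-2\beta}$. Combining this with (3), (5) and (D.3), we obtain
$$\|\mathbb E\hat f_J-f\|\le C\big(R^{-2\beta}+2^{-Js}\big).\tag{D.4}$$

### Computations for the variance

Since $w$ is bounded, the errors $\epsilon_i$ contribute at most $C2^J/n$. It remains to bound the variance of
$$Z=\frac1n\sum_if(X_i)\,w(\hat h_n(X_i))\,\Phi(X_i).$$
Obtain $Z'$ by deleting $X_1$ from this sum and from $\hat h_n$, keeping the factors $1/n$. The Efron–Stein inequality [17, Section 3.1], applied to each coordinate, gives $\mathbb E\|Z-\mathbb EZ\|^2\le n\,\mathbb E\|Z-Z'\|^2$.

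By the mean value theorem,
$$n(Z-Z')=f(X_1)w(\hat h_n(X_1))\Phi(X_1)+T+T',$$
where
$$T=\frac1n\sum_{i\ge2}f(X_i)\,w'(\mu(X_i))\,K(X_i-X_1)\,\Phi(X_i)$$
and $\|T'\|\le C2^{J/2}N_1N_2$, with
$$N_1=\frac1n\sum_{i\ge2}|K(X_i-X_1)|,\qquad N_2=\min\Big(1,\ v_n+\max_i|\hat h_n(X_i)-\mu(X_i)|\Big).$$
The first term has squared norm at most $C2^J$.

For $T$, put $\Psi=f\,w'(\mu)\,h\,\Phi$. Given $X_1$, the sum $T$ has independent terms, mean $\frac{n-1}n(K*\Psi)(X_1)$, and variance at most $C2^Jv_n$. Since $|\ell|\le1$, Parseval's identity gives
$$\mathbb E\|K*\Psi(X_1)\|^2\le M\int\|\Psi(x)\|^2dx\le C2^J.$$
So $\mathbb E\|T\|^2\le C2^J$.

For $T'$, we have $N_1\le n$ and $\mathbb EN_1^2\le C(\|K\|_1^2+v_n)\le C\log^2n$. By (A.3), $\mathbb P(N_2>2/\log n)\le n^{-2}$. Hence $\mathbb E(N_1N_2)^2\le C$, and $\mathbb E\|T'\|^2\le C2^J$.

The total variance is therefore at most $C2^J/n$. With (D.4),
$$\mathcal R_n(K^\star,J)\le C\big(R^{-4\beta}+2^{-2Js}+2^J/n\big)=O(\tau_n).\qquad∎$$

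## Appendix E. Proof of Proposition 6

Let $\tilde f_J$ be the estimator built with $\tilde w$, and let $\mathcal H_n=\{h\in\mathcal H:K*h\ge3\epsilon_h/4\}$. By (K1), every density used in Appendices B and C lies in $\mathcal H_n$ for large $n$. So Proposition 4 holds for $\hat f_J$ with the supremum restricted to $\mathcal H_n$.

The two estimators agree on the event $\Omega=\{\min_i\hat h_n(X_i)\ge\epsilon_h/2\}$. If $v_n\log n\to0$, then (A.3) gives $\mathbb P(\Omega^c)\le n^{-5}$ uniformly over $\mathcal H_n$.

On $\Omega$ every weight is at least $1/\sup|K|\ge1/n$. For $h\equiv1$, the errors $\epsilon_i$ therefore contribute at least $c2^Jn^{-3}$ to the risk of $\tilde f_J$. This proves the lower bound when $2^J>n^3$. When $2^J\le n^3$, for $h\in\mathcal H_n$,
$$\mathbb E\|\hat f_J-f\|^2\le\mathbb E\|\tilde f_J-f\|^2+C2^J\mathbb P(\Omega^c)\le\mathbb E\|\tilde f_J-f\|^2+Cn^{-2},$$
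so the lower bound passes to $\tilde f_J$.

For $K^\star$, Appendix D shows that $\mathcal H_n=\mathcal H$ and $v_n\log n\to0$. If $\tilde w$ is bounded, the last display also holds with the two estimators exchanged. This gives the upper bound. ∎

## Appendix F. Proof of Proposition 7

In this appendix constants may depend on $\kappa$. By the Riemann–Lebesgue lemma, there is an integer $k\asymp1/\delta$ with $|\ell(k,0,\dots,0)|\le1/2$. Let $u=\cos2\pi kx_1$ and $h=1+au$, where $a=ck^{-\beta}$ is small enough that $h\in\mathcal H$. Proposition 1 gives, uniformly in $x$,
$$hW_h-W_1=a\big(u-K*u+o(1)\big).$$

The function $u-K*u$ is a sinusoid of frequency $k$ with amplitude in $[\frac12,\frac32]$, so its norm exceeds $1/3$. By (3), $s\le\beta$ and Proposition 2, its distance from the range of $\Pi_J$ is at most $Ck^s2^{-Js}\le Ck^\beta\varrho$. Applying (5) with $f\equiv1$ to the densities $h$ and $1$, we get
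$$2\varrho\ge\|\Pi_J(hW_h-W_1)\|\ge a\big(\tfrac13-Ck^\beta\varrho-o(1)\big).$$
Hence $\varrho\ge c\delta^\beta$.

On the other hand, $\mathcal E(K)=\delta^{2-p}\int\kappa(u)^2|u|^2du$ for small $\delta$. Proposition 2 then gives $\varrho\ge c\delta^{2-p}/n$. The larger of these two lower bounds is at least $cn^{-\beta/(\beta+p-2)}$. ∎
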